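# Optimal Secure Multi-Layer IoT Network Design Beyond Three Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layered Internet of Things (IoT) network can be defended against link attacks by redundant links or by costlier protected links. Chen, Touati and Zhu found the cheapest two-layer design under five conditions on the layer sizes and security levels. We solve the same problem under only the first of them: the less critical layer has more nodes than the number of attacks it must resist. The solution rests on an exact formula for the number of non-protected links. It shows that the three known strategies give way to arbitrarily many, in which the critical layer is divided into protected clusters of nearly equal size. For any number of layers, we solve the problem without protected links for all parameters, and the problem with protected links under a size condition. A key step is a proof that every graphic sequence with minimum term at least two has a simple realization in which each pair of vertices is joined by as many edge-disjoint paths as the smaller degree.

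**Index Terms:** Optimal design, multi-layer networks, security, edge-connectivity, degree sequences.

## I. Introduction

The devices of an IoT network differ in importance. In a battlefield network, for example, aerial relays may have to stay connected under heavier jamming than ground units. The designer must decide how many links to build and which ones to protect.

Chen, Touati and Zhu [1] studied two layers of sizes $n_1,n_2$ that must resist $k_1\le k_2$ link removals. Their main result [1, Proposition 3] assumes

$$n_1\ge k_1+1,\quad n_2\ge k_2-k_1+1,\quad n_2\tfrac{k_1+1}{2}\le n_1,\quad k_1\text{ odd},\quad n_2(k_2+1)\text{ even}.\tag{1}$$

An optimal design then protects nothing, a tree on the critical layer, or a spanning tree.

Under (1), counting degrees gives a tight lower bound. In general it does not, because two devices can share at most one link. A small critical layer under heavy attack must route many paths through the other layer, and the cost of doing so depends on the shape of the protected forest.

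Our contributions are as follows.

1. We solve the two-layer problem assuming only $n_1\ge k_1+1$ (Proposition 6). The number of optimal regimes is unbounded (Corollary 1).
2. For any number of layers and all parameters, we find the smallest resistant network without protected links, or show that none exists (Proposition 4).
3. For $L$ layers satisfying the size condition (9), we reduce the full problem to at most $2L+1$ explicit strategies (Proposition 7). The extension beyond two layers was proposed in [1].
4. We prove the realization theorem stated in the abstract (Proposition 3).

### A. Related Work

Harary [2] solved the single-layer problem without protection. Protected nodes were studied by Dziubiński and Goyal [3], and protected links by Bravard, Charroin and Touati [4]. We take network contraction and the degree bound from [4], [1].

When parallel links are allowed, the unprotected problem with unequal requirements was solved by Chou and Frank [5]. Augustine et al. [6] give a distributed 2-approximation for realizing such requirements.

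Edmonds [7] proved that a graphic sequence with minimum term at least $k\ge2$ has a $k$-edge-connected simple realization, and Shook [8] strengthened this. Both results concern global connectivity. Dankelmann and Oellermann [9] characterized the degree sequences of *multigraphs* in which all local edge-connectivities are as large as the degrees permit. To our recollection they also conjectured Proposition 3, of which we know no earlier proof. The edge switches and path pairings used below are classical, and Lemma 2 is a routine consequence of factor theory.

### B. Organization of the Paper

Section II states the model. Section III gives lower bounds, matching constructions and optimal strategies. Section IV contains case studies, and Section V lists what remains open.

## II. Heterogeneous Multi-Layer IoT Network Design Formulation

There are $n\ge2$ nodes in layers $\mathcal S_1,\dots,\mathcal S_L$, with sizes $n_j\ge1$ and security levels $0\le k_1\le\dots\le k_L$. A network is a simple graph whose links are protected, at cost $c_P$, or non-protected, at cost $c_{NP}>0$. We measure cost in units of $c_{NP}$ and assume $\rho=c_P/c_{NP}\ge1$.

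A network is *resistant* if, for each $j$, the nodes of $\mathcal S_j\cup\dots\cup\mathcal S_L$ lie in one component after any removal of at most $k_j$ non-protected links. The designer seeks a cheapest resistant network. For $L=2$ this is the problem of [1].

The protected links of an optimal network form a forest, since a link on a protected cycle can be dropped. Let $m(p)$ be the least number of non-protected links in a resistant network whose protected links form a forest with $p$ edges. Set $m(p)=\infty$ if there is no such network. The optimal cost is $\min_{0\le p\le n-1}\{\rho p+m(p)\}$.

In a multigraph, $\mu(u,v)$ is the number of edges $uv$, $d(Y)$ is the number of edges leaving $Y$, and $\lambda(u,v)$ is the maximum number of edge-disjoint $u$–$v$ paths. Integers are *balanced* if any two differ by at most one. We write $z^+=\max\{z,0\}$.

**Network contraction.** Call the $n-p$ components of the protected forest *clusters*. A node of $\mathcal S_j$ has *demand* $k_j+1$, and a cluster has the largest demand of its nodes. Contracting the clusters and discarding loops gives a multigraph $H$. If the cluster sizes are $s_i$, the possible multigraphs are exactly those with

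$$\mu(i,j)\le s_is_j.\tag{2}$$

By Menger's theorem, the network is resistant if and only if each $\lambda_H(i,j)$ is at least the smaller of the demands of $i$ and $j$.

**Remark 1.** If two clusters have demand at least 2, we may assume that $H$ has minimum degree at least 2. Indeed, all such clusters lie in one maximal 2-edge-connected subgraph $K$, and paths between them stay in $K$. Outside $K$ there are at least as many edges as vertices. Delete those edges and use those vertices to subdivide one edge of $K$. This preserves resistance and (2), and does not increase the number of edges.

## III. Analytical Results and Optimal IoT Network Design

### A. Lower Bounds on the Number of Non-Protected Links

Order the node demands as $a_1\ge\dots\ge a_n$. If $p\le n-2$ and $a_{p+2}\ge2$, let $D_p$ be the sequence

$$(a_{p+2},a_{p+2},a_{p+3},\dots,a_n)$$

with every 1 replaced by 2. Put $\underline m(p)=\lceil\Sigma(D_p)/2\rceil$, where $\Sigma$ denotes the sum of the terms. For all other $p$, put $\underline m(p)=n-p-1$.

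**Proposition 1.** *For every $p$, we have $m(p)\ge\underline m(p)$.*

*Proof.* Since $H$ is connected, $m(p)\ge n-p-1$. Suppose that $D_p$ is defined. Any $j-1$ clusters contain at most $p+j-1$ nodes, so the $j$th largest cluster demand is at least $a_{p+j}$. For $j\ge2$, that cluster therefore has degree at least $a_{p+j}$. The first cluster has degree at least $a_{p+2}$. Apply Remark 1 and sum the degrees. ∎

For a sharper bound, let $L=2$, $k_2\ge1$ and $0\le p\le n_2-2$. Put

$$r=\max\{k_1+1,2\},\quad R=k_2+1,\quad h=n_2-p,$$
$$s=\lfloor n_2/h\rfloor,\quad f=n_2-hs,\quad g=h-f\ge1.$$

A balanced division of $\mathcal S_2$ into $h$ clusters has $g$ clusters of size $s$ and $f$ of size $s+1$. Define

$$\alpha_0=R-s(n_2-s),\qquad \beta=R-(s+1)(n_2-s-1),$$
$$\alpha=\max\{\alpha_0,\ (1-f/g)R-(g-1)s^2\}.$$

These numbers measure the demand that links among the $h$ clusters cannot meet without waste. Finally, put

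$$W=\max\Big\{n_1r,\ \ g\alpha+f\beta^+,\ \ 2\alpha_0,\ \ n_1\lceil r/2\rceil+\lceil\alpha\rceil\Big\},\qquad M(p)=\Big\lceil\frac{hR+W}{2}\Big\rceil.\tag{3}$$

Note that $g\alpha$ is an integer, and that $\beta\le\alpha_0$ when $f\ge1$. Since $\alpha-\alpha_0=f\,(s(s+1)-R/g)^+$, we also have

$$\alpha>\alpha_0\ \Longrightarrow\ f\ge1,\quad R<gs(s+1),\quad \beta<0,\quad \alpha\le(g-1)s.\tag{4}$$

**Proposition 2.** *Let $L=2$, $k_2\ge1$ and $0\le p\le n_2-2$. Then $m(p)\ge M(p)$. If $R>s(n-s)$, then $m(p)=\infty$.*

*Proof.* Of the $h+n_1$ clusters, at least $h$ meet $\mathcal S_2$. Call $h$ of these *terminals*, and call the other $n_1$ clusters *relays*. The terminals contain at most $n_2$ nodes. Hence one of them has size at most $s\le n_2/2$, and so has degree at most $s(n-s)$. This proves the second claim.

Every terminal has degree at least $R$. By Remark 1 we may assume that every relay has degree at least $r$. Let the terminal degrees sum to $hR+\sigma$ and the relay degrees to $\Omega$. We must show that $\sigma+\Omega\ge W$. Clearly $\sigma\ge0$ and $\Omega\ge n_1r$.

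Choose integer upper bounds $s_1\le\dots\le s_h$ on the terminal sizes, with sum $n_2$. Then $s_1+\dots+s_g\le gs$, since otherwise $s_g\ge s+1$ and the total exceeds $n_2$. Let $\delta_i\le s_i(n_2-s_i)$ count the edges from terminal $i$ to other terminals. Concavity gives $\sum_{i\le g}\delta_i\le gs(n_2-s)$. Counting separately the edges among the first $g$ terminals gives $\sum_{i\le g}\delta_i\le g(g-1)s^2+fR+\sigma$. Therefore

$$\sum_{i\le g}(R-\delta_i)\ge g\alpha-\sigma.\tag{5}$$

Terminal $i$ has at least $R-\delta_i$ edges to relays, so $\sigma+\Omega\ge g\alpha$. If $\beta>0$, then $\alpha=\alpha_0$ by (4). Balanced sizes maximize $\sum_i s_i(n_2-s_i)$, so in this case $\Omega\ge\sum_i(R-\delta_i)\ge g\alpha+f\beta$.

Let $\Pi=\sum_w\lfloor d(w)/2\rfloor$, summed over the relays. Of $R$ edge-disjoint paths from terminal $i$ to another terminal, at least $R-\delta_i$ pass through a relay. A relay $w$ carries at most $\lfloor d(w)/2\rfloor$ of them, so $\Pi\ge R-\delta_i$. Taking $i=1$ gives $\Omega\ge2\Pi\ge2\alpha_0$. Averaging over $i\le g$ and using (5) gives $\sigma+\Pi\ge\lceil\alpha\rceil$. Since $\Omega\ge n_1\lceil r/2\rceil+\Pi$, the last term of $W$ follows. ∎

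### B. Networks Attaining the Lower Bounds

Our basic operation moves edge ends between two vertices.

**Lemma 1 (Rewiring).** *Let $u,v$ be distinct vertices of a loopless multigraph $H$. Suppose that at most one component $C$ of $H-u-v$ has odd $d_H(C)$. Then there is a loopless multigraph with the same degrees in which:*

1. *$\lambda(u,v)=\min\{d(u),d(v)\}$;*
2. *every cut that does not separate $u$ from $v$ has its old size;*
3. *for each other vertex $w$, both $\mu(u,w)$ and $\mu(v,w)$ lie between their two old values, and all remaining multiplicities are unchanged.*

*Proof.* Assume $d(v)\le d(u)$. Keep the edges $uv$ and, for each $w$, keep $\min\{\mu(u,w),\mu(v,w)\}$ edge-disjoint paths $uwv$. Call the other edges at $u$ and $v$ *free*. Their numbers satisfy $\varphi_u\ge\varphi_v$. All but at most one of the components of $H-u-v$ receive an even number of free edges.

In a connected graph, any list of vertices of even length, with repetitions allowed, can be paired by edge-disjoint paths. A pairing of minimum total length works, because two paths sharing an edge can be recombined with smaller total length. We thus obtain $\lfloor(\varphi_u+\varphi_v)/2\rfloor\ge\varphi_v$ disjoint pairs of free edges, joined by edge-disjoint, possibly trivial, paths in $H-u-v$.

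Detach the free edges from $u$ and $v$. In each of $\varphi_v$ pairs attach one edge to $v$, and attach all other free edges to $u$. The degrees are restored, and there are $d(v)$ edge-disjoint $u$–$v$ paths. Each sum $\mu(u,w)+\mu(v,w)$ is unchanged, and neither term falls below the old minimum. This gives properties 2 and 3. ∎

**Proposition 3.** *For every simple graph of minimum degree at least 2, there is a simple graph with the same degrees in which $\lambda(x,y)=\min\{d(x),d(y)\}$ for all $x\ne y$.*

*Proof.* By Edmonds' theorem, we may start from a 2-edge-connected simple graph. Fix a vertex $u$ of maximum degree, and treat the other vertices $v$ in nondecreasing order of degree. When treating $v$, we replace the current graph $G$ by a simple graph $G''$ with the same degrees such that

$$\lambda_{G''}(u,v)=d(v),\qquad \lambda_{G''}(u,w)\ge\min\{\lambda_G(u,w),d(v)\}\quad(w\ne u).\tag{6}$$

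This preserves 2-edge-connectivity, and it preserves $\lambda(u,w)=d(w)$ for the vertices treated earlier. At the end, $\lambda(x,y)\ge\min\{\lambda(x,u),\lambda(u,y)\}$ gives the result.

To construct $G''$, call a component $C$ of $G-u-v$ *odd* if $d(C)$ is odd. A one-vertex component has degree exactly 2, so every odd component contains an edge. Group the odd components into pairs, leaving at most one unpaired.

For each pair $C,C'$, choose edges $xy$ in $C$ and $x'y'$ in $C'$. If both are bridges of their components, label them so that the sides containing $x$ and $x'$ each send an odd number of edges to $\{u,v\}$. Replace $xy,x'y'$ by $xx',yy'$. Now $C\cup C'$ forms either one even component or two even components. The resulting graph $G'$ is simple, and Lemma 1 turns it into a simple graph $G''$ with $\lambda(u,v)=d(v)$.

To verify (6), let $w\in Y$ and $u\notin Y$. If $v\in Y$, then $d_{G''}(Y)\ge d(v)$. Otherwise $d_{G''}(Y)=d_{G'}(Y)$, while

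$$d_G(Y)=\sum_C d_G(Y\cap C).$$

The switch in $C,C'$ lowers $d(Y)$ by at most 2, and only if $Y$ meets both components. In that case both corresponding terms are at least 2. Charge the loss to one whose component does not contain $w$. The pairs are disjoint, so $d_{G'}(Y)\ge d_G(Y\cap C_w)\ge\lambda_G(u,w)$, where $C_w$ is the component of $w$. ∎

For simple graphs, it now suffices to meet the degree requirements. For a sequence $D=(b_1\ge\dots\ge b_q)$, define its Erdős–Gallai excess

$$\Delta(D)=\max_{0\le i\le q}\Big\{\sum_{l\le i}b_l-i(i-1)-\sum_{l>i}\min\{i,b_l\}\Big\}.\tag{7}$$

**Lemma 2.** *Let the $b_l$ be integers in $[0,q-1]$. The least number of edges in a simple graph on $q$ vertices with degrees at least $b_1,\dots,b_q$ is $\lceil(\Sigma+\Delta)/2\rceil$. It equals $\lceil\Sigma/2\rceil$ in each of these cases:*

- *(a) $\Sigma\ge b_1(b_1+1)$;*
- *(b) the terms are balanced;*
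- *(c) all terms lie in $\{b,b+1,b+2\}$, where $1\le b\le q-4$.*

*Proof.* The degrees $b'_l\ge b_l$ of such a graph satisfy $\sum_{l\le i}b'_l\le i(i-1)+\sum_{l>i}\min\{i,b'_l\}$. Hence $\sum_l(b'_l-b_l)\ge\Delta$, which gives the lower bound.

Conversely, apply Tutte's formula for simple $b$-matchings [10, Chapter 33] to the complete graph. It says that the maximum number of edges in a simple graph with degrees at most $b_l$ is

$$\nu=\min\Big\{b(U)+\binom{|T|}2+\Big\lfloor\frac{b(K)+|K||T|}{2}\Big\rfloor\Big\}.$$

Here $(U,T,K)$ ranges over the partitions of the vertices, with empty parts allowed, and $b(U)=\sum_{l\in U}b_l$. Since $b(T)-|T|(|T|-1)-b(U)-|K||T|\le\Delta$, we get $\nu\ge\lfloor(\Sigma-\Delta)/2\rfloor$. While some vertex has too small a degree, join it to a non-neighbor. The result has at most $\Sigma-\nu\le\lceil(\Sigma+\Delta)/2\rceil$ edges.

(a) Indices $i>b_1$ never give a positive value in (7). For $1\le i\le b_1$, we have $\sum_{l>i}\min\{i,b_l\}\ge(i/b_1)(\Sigma-ib_1)\ge i(b_1+1-i)$. So $\Delta=0$.

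(b) Take a simple graph with $\lceil\Sigma/2\rceil$ edges that minimizes the sum of squared degrees. Its degrees are balanced, since otherwise an edge end could be moved to a vertex of smaller degree. After sorting, they are at least the $b_l$.

(c) Only $i=b+1$ and $i=b+2$ can give a positive value in (7). These values are at most $2(b+1)-(q-b-1)b$ and $b+2-(q-b-2)b$, respectively, and both are at most $2-b$. Thus $\Delta\le1$. Equality forces $b=1$, $q=5$ and all terms in $\{1,3\}$, and then $\Sigma$ is odd. ∎

**Proposition 4.** *Let $L$ be arbitrary. If $D_p$ is undefined, then $m(p)=n-p-1$. If $D_p$ is defined and $a_{p+2}\le n-p-1$, then*

$$m(p)\le\Big\lceil\frac{\Sigma(D_p)+\Delta(D_p)}2\Big\rceil,$$

*with equality when $p=0$. If $a_2\ge n$, then $m(0)=\infty$.*

*Proof.* Protect a tree on the $p+1$ nodes of largest demand. If $D_p$ is undefined, any tree on the clusters suffices. Otherwise, apply Lemma 2 to $D_p$ and then apply Proposition 3. This gives a resistant simple graph on the clusters. For $p=0$, the graph $H$ is necessarily simple, so the degree bounds in the proof of Proposition 1, together with Lemma 2, give the remaining claims. ∎

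The bound $M(p)$ can require several links between two clusters, so it needs a separate construction.

**Proposition 5.** *Let $L=2$, $n_1\ge k_1+1$, $k_2\ge1$ and $0\le p\le n_2-2$. If $R\le s(n-s)$, then $m(p)=M(p)$.*

*Proof.* Divide $\mathcal S_2$ into a group $A$ of $g$ clusters of size $s$ and a group $B$ of $f$ clusters of size $s+1$. These are the terminals, and the nodes of $\mathcal S_1$ are the relays. The condition $R\le s(n-s)$ says that $\alpha_0\le sn_1$. By Proposition 2, it suffices to construct a resistant network with at most $M(p)$ non-protected links.

If $R<h$, then $D_p$ satisfies Lemma 2(a), and Proposition 4 gives $m(p)\le\underline m(p)\le M(p)$.

If $hR<2n_1$, give each terminal $R$ edges and assign their other ends cyclically to the relays. Since $r\le R<n_1$, the graph is simple, and each relay receives at most two edges. Lemma 2(b) raises the relay degrees to at least $r$, with $\underline m(p)$ edges in total. Proposition 3 finishes this case.

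From now on, assume $R\ge h$ and $hR\ge2n_1$.

*Step 1: Edge totals between terminals.* Put $e_0=\min\{gfs(s+1),fR\}$, so that $g\alpha=gR-g(g-1)s^2-e_0$. Choose the totals

$$e_{AB}=\min\{e_0,\ g(R-g+1)\},$$
$$e_{AA}=\min\Big\{\tbinom g2s^2,\Big\lfloor\frac{gR-e_{AB}}2\Big\rfloor\Big\},\qquad e_{BB}=\min\Big\{\tbinom f2(s+1)^2,\Big\lfloor\frac{fR-e_{AB}}2\Big\rfloor\Big\}.$$

Since $R\ge g+f$, we have $e_{AB}\ge gf$ and $e_{AA}\ge\binom g2$. If $g\le f$, then also $e_{BB}\ge\binom f2$. The edges can therefore be distributed subject to (2) and the following property.

**(Q)** Each member of $A$ is adjacent to every other terminal. If $g\le f$, all terminals are pairwise adjacent.

Choose such a distribution minimizing the sum of squared degrees. The degrees within each group are then balanced. Otherwise two members $i,j$ have $d(i)\ge d(j)+2$, some third terminal $w$ has $\mu(i,w)>\mu(j,w)$, and an edge $iw$ can be replaced by $jw$.

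Let $x_i=(R-d(i))^+$ be the shortfall of terminal $i$. Write $x_A,x_B$ for the group totals, $x=x_A+x_B$ and $x_*=\max_i x_i$. We claim that

$$\begin{aligned}&x_A=g\alpha\ \text{ if }\alpha>0,\ \text{ and otherwise }x_A\le1;\\ &x_B=f\beta\ \text{ if }\beta>0,\ \text{ and otherwise }x_B\le1.\end{aligned}\tag{8}$$

If $e_{AB}=e_0$, this follows by substitution. If $e_{AB}<e_0$, then $\alpha,\beta<0$ and $x_A=0$. Moreover,

$$fR-e_{AB}=(f-g)R+g(g-1)\le f(f-1)(s+1)^2.$$

Here we use $R\ge g+f$ when $g\ge f$, and $R<fs(s+1)+g-1$ when $g<f$. Hence $x_B\le1$, proving (8).

*Step 2: Adjusting the shortfalls.* Let $\sigma=\sum_i(d(i)-R)^+$. Keeping (2) and (Q), we arrange that the updated quantities satisfy:

- (i) $x_*\le sn_1$ and $2x_*\le x$;
- (ii) $e_{AB}+\min\{x_A,x_B,x_*\}\ge R$ if $f\ge1$;
- (iii) $\big\lceil\frac12\big(hR+\sigma+\max\{n_1r,\ x,\ n_1\lceil r/2\rceil+x_*\}\big)\big\rceil\le M(p)$.

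Put $\gamma=\min\{\lfloor\alpha\rfloor,sn_1\}$, and note that $\gamma\ge\alpha_0$.

*Case 1: $\alpha>\alpha_0$ and $g\gamma\ge n_1r$.* Here $\alpha>0$, so (4) gives $g\ge2$ and $e_{AB}=fR$. Increase $e_{AB}$ by $g(\alpha-\gamma)$ and distribute the edges again as in Step 1. This respects (2) because $\gamma\ge\alpha_0$. Now $x_i=\gamma$ on $A$ and $x_i=0$ on $B$, so (i) and (ii) hold.

For (iii), we have $x\ge n_1r$ and $\sigma+x=g\alpha\le W$. If $g\ge3$, then $n_1\lceil r/2\rceil+\gamma\le\frac23n_1r+\frac13x\le x$. If $g=2$, then $\gamma=\lfloor\alpha\rfloor$ by (4), and $\sigma+\gamma=\lceil\alpha\rceil$. In both cases (iii) follows.

*Case 2: all other parameters.* We keep $\sigma=0$. First, $\alpha\le sn_1$. Otherwise (4) gives $g>n_1+1\ge r$, and Case 1 applies.

Next, $2\lceil\alpha\rceil\le W$. This is clear if $\alpha=\alpha_0$ or $\alpha\le0$. Otherwise $g\ge2$ and $g\lfloor\alpha\rfloor<n_1r$. Then $\lceil\alpha\rceil\le n_1\lceil r/2\rceil$, and the last term of $W$ suffices.

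By (8), $x_*\le\max\{\lceil\alpha\rceil,1\}$. We conclude that

$$x_*\le sn_1,\qquad 2x_*\le W,\qquad n_1\lceil r/2\rceil+x_*\le W,\qquad x\le W+1.$$

Fix a terminal $i$ with $x_i=x_*$. While $x<2x_*$, delete one copy of a multiple edge not incident with $i$. Such an edge exists, since otherwise

$$R-x_i=\sum_{j\ne i}\mu(i,j)\ge(h-1)(R-h+2)-(x-x_i)>R-x_i.$$

Each deletion preserves (Q) and $x_*$, and increases $x$ by 2. At the end, (i) holds and still $x\le W+1$. Since $x\equiv hR\pmod2$, (iii) follows.

For (ii), let $f\ge1$ and consider the graph before the deletions. If $e_{AB}<R$, then $e_{AB}=gs(n_2-gs)$. So $R-e_{AB}\le\alpha_0$, and $R-e_{AB}\le\beta$ when $g\ge2$. By (8), therefore, $e_{AB}+x_A$ and $e_{AB}+x_*$ are initially at least $R$, and so is $e_{AB}+x_B$ when $g\ge2$.

Deletions decrease neither $e_{AB}+x_A$ nor $e_{AB}+x_B$. If $g=1$, then (i) gives $x_B\ge x_A$ at the end. If any deletion occurred, then $x\le2x_*+1$, so $\min\{x_A,x_B\}\le x_*$. This proves (ii).

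*Step 3: Connecting the terminals.* Put $t=\max\{1,\lceil x_*/n_1\rceil\}\le s$. Add $\xi$ auxiliary vertices, called *hubs*, where

$$\xi=\begin{cases}\lfloor x/2\rfloor,&x<2n_1,\\ \min\{tn_1,\ \max\{x_*,\,x-tn_1\}\},&x\ge2n_1.\end{cases}$$

By (i), $x_*\le\xi\le x/2$. Give each terminal $i$ another $x_i$ edges. Assign their other ends cyclically to the hubs, terminal by terminal, taking $A$ first. The hub degrees are balanced and at least 2, and no hub has parallel edges.

Since $x\ge2\xi$, one group meets every hub. Hence $\min\{x_A,x_B,\xi\}$ hubs meet both groups. If $f\ge1$, then (ii) shows that every cut with $A$ on one side and $B$ on the other has size at least $R$.

Now apply Lemma 1 in turn to every pair $u,v$ of terminals in the same group. Its third property preserves (2), (Q) and the absence of parallel edges at hubs. Its hypothesis holds at each turn, as follows. By (Q), the terminals other than $u,v$ lie in one component after $u,v$ are removed. Any other component is a hub adjacent only to $u$ and $v$, and has degree 2.

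Each application gives the cuts separating $u,v$ size at least $R$ and leaves all other cut sizes unchanged. At the end, every cut that separates two terminals has size at least $R$. Subdividing edges, merging hubs and adding edges all preserve this property.

*Step 4: Merging hubs into relays.* If $x<2n_1$, subdivide $n_1-\xi$ edges between terminals by new hubs. There are enough such edges, because their number plus $\xi$ is $\lfloor(hR+\sigma)/2\rfloor\ge n_1$. Now $t=1$, $\xi=n_1$, and the hub degrees are balanced. Their sum, still denoted by $x$, is at most $n_1r+1$ and has the parity of $hR+\sigma$. So (iii) remains true, with $x_*$ kept at its earlier value.

We merge at most $t\le s$ hubs into each relay, which respects (2). Let $y_w\ge2$ be the resulting degree of relay $w$. We then supply the missing degrees $(r-y_w)^+\le n_1-1$ using $\lceil\frac12\sum_w(r-y_w)^+\rceil$ more edges.

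If $\xi=tn_1$, give each relay $t$ hubs so that the $y_w$ are balanced, and apply Lemma 2(b). Here $\sum_w\max\{r,y_w\}=\max\{n_1r,x\}$.

Otherwise $t\ge2$ and $(t-1)n_1<\xi=\max\{x_*,x-tn_1\}<tn_1$. There are $x-2\xi\le tn_1-\xi$ hubs of degree 3, and the others have degree 2. Let $\xi-(t-1)n_1$ relays take $t$ hubs of degree 2 each. Let each remaining relay take $t-1$ hubs, at most one of degree 3. Then $y_w\in\{2t-2,2t-1,2t\}$, and

$$\sum_w\max\{r,y_w\}=\begin{cases}x,&r\le2t-2,\\ tn_1+\xi=\max\{n_1\lceil r/2\rceil+x_*,\ x\},&r=2t-1,\\ n_1r,&r\ge2t.\end{cases}$$

The missing degrees are supplied as follows.

- If $r<2t$, they are balanced, and Lemma 2(b) applies.
- If $r>2t$, Lemma 2(c) applies with $b=r-2t\le n_1-4$.
- If $r=2t$, take an edge from a terminal to a relay with $y_w=2t$, and subdivide it by all relays that miss two edges. Each of these holds only $t-1$ hubs, so (2) is preserved. Match the relays that miss one edge, and join a leftover one to any other relay.

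In every case the total number of edges is $\lceil\frac12(hR+\sigma+\sum_w\max\{r,y_w\})\rceil$. By (iii), this is at most $M(p)$.

It remains to check the cuts given by a nonempty set $Y$ of relays. The graph on the relays is simple, and every relay has an edge to a terminal. Fix $w\in Y$. Each edge at $w$ either leaves $Y$ or leads to a distinct relay of $Y$, which has its own edge to a terminal. Hence $d(Y)\ge d(w)\ge r$, and the network is resistant. ∎

### C. Optimal Strategy and Construction of IoT Networks

#### 1) Two layers

If $k_2=0$, a non-protected spanning tree is optimal. Our main result covers every other value of $k_2$.

**Proposition 6.** *Let $L=2$, $n_1\ge k_1+1$ and $k_2\ge1$. Then $m(p)$ has the values below, and the optimal cost is the minimum of $\rho p+m(p)$ over the listed $p$.*

| Protected links $p$ | Non-protected links $m(p)$ |
|---|---|
| $0\le p\le n_2-2$ with $k_2+1\le s(n-s)$ | $M(p)$, given by (3) |
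| $n_2-1$ | $\lceil(n_1+1)(k_1+1)/2\rceil$ if $k_1\ge1$, and $n_1$ if $k_1=0$ |
| $n_2$, if $k_1\ge1$ and $(n_1+1)(k_1+1)$ is odd | $n_1(k_1+1)/2$ |
| $n-1$ | $0$ |

*Proof.* Propositions 2 and 5 settle all $p\le n_2-2$. The other rows follow from Propositions 1 and 4 and Lemma 2(b). In the third row, $n_1$ is even and $k_1+1$ is odd, so $k_1+1\le n_1-1$, as Proposition 4 requires.

It remains to show that no unlisted $p$ with $n_2-1\le p\le n-2$ is cheaper. If $k_1=0$, the cost $\rho p+n-p-1$ is nondecreasing in $p$. If $k_1\ge1$, the cost is at least $\rho p+(n-p)(k_1+1)/2$. When $2\rho\le k_1+1$, this exceeds $\rho(n-1)$. When $2\rho>k_1+1$, it increases with $p$. It is attained at $p=n_2-1$ if $(n_1+1)(k_1+1)$ is even, and at $p=n_2$ otherwise. ∎

The optimal cost can thus be computed with $O(n_2)$ arithmetic operations. No list of bounded length can replace the first row of the table.

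**Corollary 1.** *Let $k_1=1$ and $n_1=k_2+1\ge n_2^2$. Let $z\le n_2/3$ be a positive divisor of $n_2$, and let $\rho=n_1-z^2/2$. Then every optimal network has exactly $n_2-n_2/z$ protected links. Hence the number of regimes as $\rho$ varies can be arbitrarily large.*

*Proof.* Here $R=n_1$. Let $h\ge3$, and let $s_i$ be the balanced cluster sizes. Then (3) gives $W=hR-n_2^2+\sum_is_i^2$, so

$$\rho p+m(p)=\rho n_2+zn_2-\tfrac12n_2^2+\tfrac12\sum_{i=1}^h(s_i-z)^2.$$

This has its unique minimum at $h=n_2/z$, where it is below $\rho n_2$. By Proposition 1, every $p\ge n_2-2$ costs at least $\rho n_2$. ∎

#### 2) Any number of layers

Merge layers of equal level, so that $k_1<\dots<k_L$. Put $p_L=0$ and $p_j=n_{j+1}+\dots+n_L-1$ for $0\le j<L$. Let

$$\mathcal Q=\{n-1\}\cup\{p_j,\ p_j+1:\ 1\le j\le L\}.$$

**Proposition 7.** *Suppose that*

$$\sum_{i\le j}n_i(k_i+1)\ge(k_j+1)(k_j+3)\qquad(1\le j\le L).\tag{9}$$

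*Then $m(p)=\underline m(p)$ for $p\in\mathcal Q$, and the optimal cost is $\min_{p\in\mathcal Q}\{\rho p+\underline m(p)\}$.*

*Proof.* Write $C(p)=\rho p+\underline m(p)$. On the range $p_j\le p<p_{j-1}$ we have $a_{p+2}=k_j+1$. If $k_j=0$, then $m=\underline m$ and $C$ is nondecreasing on this range. Otherwise $\underline m(p)=\lceil\ell(p)\rceil$, where

$$2\ell(p)=(p_{j-1}+1-p)(k_j+1)+\sum_{i<j}n_i\max\{k_i+1,2\}.$$

If $2\rho\ge k_j+1$, then $C(p+2)\ge C(p)$ within the range, so the minimum there is at $p_j$ or $p_j+1$. If $2\rho<k_j+1$, then $\rho p+\ell(p)$ decreases. Since the levels are distinct, $\underline m(p_{j-1})\le\ell(p_{j-1})$, and so $C(p_{j-1})<C(p)$. Hence $C$ attains its minimum on $\mathcal Q$.

A member $p$ of $\mathcal Q$ in this range equals $p_j$ or $p_j+1$. Then (9) gives $\Sigma(D_p)=2\ell(p)\ge(k_j+1)(k_j+2)$, which also forces $n-p\ge k_j+2$. Lemma 2(a) and Proposition 4 give $m(p)\le\underline m(p)$, and Proposition 1 completes the proof. ∎

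#### 3) Construction

For the first row of Proposition 6, the designer protects trees on $n_2-p$ balanced parts of $\mathcal S_2$ and follows the proof of Proposition 5. For the other rows and for Proposition 7, the designer protects one tree on the $p+1$ most critical nodes. Lemma 2 then supplies the remaining links, and Proposition 3 rewires them.

## IV. Case Studies

### A. A Heavily Attacked Aerial Layer

Take $n_1=20$ ground units with $k_1=1$, and $n_2=12$ aerial nodes with $k_2=29$. This violates (1). Proposition 6 gives five regimes.

| Cost ratio $\rho$ | $p$ | $m(p)$ | Protected structure |
|---|---|---|---|
| above $29$ | 0 | 294 | none |
| $25$ to $29$ | 6 | 120 | six aerial pairs |
| $18.5$ to $25$ | 7 | 95 | three aerial pairs and two triples |
| $1.05$ to $18.5$ | 11 | 21 | one aerial tree |
| $1$ to $1.05$ | 31 | 0 | spanning tree |

At $\rho=25$ the optimal cost is 270. The best design with $p\in\{0,n_2-1,n-1\}$ costs 294.

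### B. A Three-Layer Network

Take sizes $(40,10,4)$ and levels $(2,5,9)$, which satisfy (9). As $\rho$ decreases, the optimal pairs $(p,m(p))$ are

$$(0,110),\quad(3,93),\quad(13,62),\quad(14,60),\quad(53,0).$$

The changes occur at $\rho=17/3$, $31/10$, $2$ and $20/13$. The fourth design adds one node of the lowest layer to the protected tree, which removes a parity loss.

## V. Conclusion

We have solved the two-layer design problem whenever $n_1\ge k_1+1$, removing four of the five conditions in (1). For any number of layers, we have solved it without protected links in general, and with protected links under (9). When protection is allowed, two cases remain open: two layers with $n_1\le k_1$, and three or more layers when (9) fails.
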